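\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Approximate Low Rank Preservers and Optimality of the\\ Polynomial Method via Level Set Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alman, Chu, Miller, Narayanan, Sellke and Song proved a converse to the polynomial method: an analytic function which, applied entry-wise, sends every $n\times n$ matrix of rank at most $\lceil\log_2 n\rceil+1$ to a singular matrix must be a low-degree polynomial. Many algorithms only need the result to be \emph{close} to a low-rank matrix. We prove the converse in this approximate setting, in two forms:
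\begin{enumerate}
\item For every bounded function $f$ on $[-1,1]$, the worst-case least singular value of the resulting matrix equals, up to a factor $n^{O(1)}$, the uniform distance from $f$ to the polynomials that preserve low rank exactly.
\item For every continuous $f$, the worst-case $\eps$-approximate rank of $f$ applied to a matrix of rank $r\ge3$ is at least $\frac12\binom{r+k}{k}^{c}$. Here $k\ge1$ is the degree needed to approximate $f$ within $(1+\delta)\eps$ on $[-1+\delta,1-\delta]$, and $c>0$ depends only on $\delta$. As $r\to\infty$, the exponent is $1-o(1)$ if $k=o(r)$ or $k=\omega(r)$. A polynomial of degree $k$ gives rank at most $\binom{r+k}{k}$.
\end{enumerate}
The proofs combine spherical harmonics, pattern matrices, and inequalities for polynomials on grids.
\end{abstract}

\section{Introduction}

This paper studies a way to extract a polynomial from a low-rank matrix, which we call level set averaging. Suppose a low-rank matrix $A$ approximates a function $f$ applied to the entries of $M$. For each $t$, average $A$ over the positions where $M$ equals $t$. The result is close to $f(t)$. We construct matrices $M$ for which it is also forced to be close to a polynomial in $t$ of small degree.

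We use this to strengthen the low-rank theorem of Alman, Chu, Miller, Narayanan, Sellke and Song~\cite{source}. Section~\ref{sec:intro-stable} describes the functions whose output is always nearly singular. Section~\ref{sec:intro-rank} estimates the approximate rank of the output for any continuous function. Section~\ref{sec:overview} explains the technique and its sources.

\subsection{Functions That Nearly Preserve Low Rank}\label{sec:intro-stable}

Write $M^f$ for the matrix with entries $f(M_{i,j})$. The polynomial method in algorithm design (see e.g.~\cite{acw16}) rests on the following count, obtained by expanding $\langle x,y\rangle^j$ into monomials.

\begin{fact}[The polynomial method]\label{fact:poly}
If $p(t)=\sum_{j\in S}c_jt^j$ with $S\subseteq\{0,\dots,k\}$, and $\rank(M)\le r$, then
$\rank(M^p)\le\sum_{j\in S}\binom{r+j-1}{j}\le\binom{r+k}{k}$.
\end{fact}

\begin{definition}[Exact preservers]
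$\cP_{r,n}$ is the set of real polynomials $\sum_{j\in S}c_jt^j$ with $\sum_{j\in S}\binom{r+j-1}{j}<n$.
\end{definition}

If $p\in\cP_{r,n}$, then $M^p$ is singular for every $n\times n$ matrix $M$ of rank at most $r$. The theorem of~\cite{source} says that for $r=\lceil\log_2n\rceil+1$, an analytic function with this property is a polynomial of degree at most $\lceil\log_2n\rceil$. The conference version~\cite{conf} extends this to piecewise continuous functions.\footnote{As we recall it, that version also has an approximate statement for analytic or Lipschitz functions, whose conclusion is a bound on high-order finite differences.} In matrix analysis, sharp classifications of sufficiently regular rank preservers were obtained by Atzmon and Pinkus~\cite{ap03} and, for positive semidefinite inputs, by Guillot, Khare and Rajaratnam~\cite[Theorem B]{gkr17}. The exact problem is therefore well understood.

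These classifications do not distinguish a least singular value of $1$ from one of $2^{-n}$, although a numerical algorithm would treat the second as zero. To measure the difference we fix a scale. Let $\cM_r$ be the set of real matrices, of all sizes, with rank at most $r$ and entries in $[-1,1]$.

\begin{definition}[Worst-case least singular value]
For $f:[-1,1]\to\R$, let $\sigma_{r,n}(f)$ be the supremum of the least singular value of $M^f$ over all $n\times n$ matrices $M\in\cM_r$.
\end{definition}

\begin{question}
If $\sigma_{r,n}(f)$ is small, must $f$ be close to an exact preserver?
\end{question}

\subsubsection{Main Result}

The answer is yes, with no loss in the degree and a polynomial loss in the error. Below, $\dist$ is the distance in the supremum norm on $[-1,1]$.

\begin{theorem}[Main result, short form of Theorem~\ref{thm:stable}]\label{thm:stable-intro}
Let $n\ge3$ and $r\ge\lceil\log_2n\rceil+1$. Every bounded function $f:[-1,1]\to\R$ satisfies
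\[
\frac{\dist(f,\cP_{r,n})}{5n^8}\ \le\ \sigma_{r,n}(f)\ \le\ n\cdot\dist(f,\cP_{r,n}).
\]
\end{theorem}

We assume neither continuity nor measurability. Theorem~\ref{thm:stable} also has a version for every $r\ge3$.

The case $\sigma_{r,n}=0$, applied to all rescalings of $f$, recovers the theorem of~\cite{source} for $n\ge3$, with the sharp count known from~\cite{ap03,gkr17}. For $r=\lceil\log_2n\rceil+1$, the largest degree in $\cP_{r,n}$ is $(\alpha+o(1))\log_2n$, where $\alpha=0.2938\ldots$ solves $(1+\alpha)\log_2(1+\alpha)-\alpha\log_2\alpha=1$.\footnote{It is stated in~\cite{source} that degree $\frac12\log_2n$ suffices. The rank bound quoted there for this purpose fails for $t^2$ when $r\ge4$, since the generic rank is $\binom{r+1}{2}>2r$.}

The new content is the case $\sigma_{r,n}(f)>0$. For example, the best degree-$d$ approximation of $e^t$ has error $\Theta(2^{-d}/(d+1)!)$. For the same $r$, the function underlying softmax therefore satisfies
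\[
\sigma_{r,n}(e^t)=n^{-(\alpha+o(1))\log_2\log_2n}.
\]

\subsection{Approximate Rank}\label{sec:intro-rank}

Fast algorithms for kernel matrices and for attention~\cite{acss20,as23} replace $f$ by an approximating polynomial and then use Fact~\ref{fact:poly}. What they need from this step is a low-rank entry-wise approximation of $M^f$.

\begin{definition}[Approximate rank and approximate degree]
Let $f:[-1,1]\to\R$. We write $\rho_r(f,\eps)$ for the least $R$ such that, for every $M\in\cM_r$, some matrix of rank at most $R$ is entry-wise within $\eps$ of $M^f$. For an interval $I\subseteq[-1,1]$, we write $\deg_\eps(f;I)$ for the least $k\ge0$ such that some polynomial of degree at most $k$ is within $\eps$ of $f$ on $I$. Both may be infinite.
\end{definition}

The size of $M$ is unrestricted here, and the approximating matrix may depend on $M$ in any way. Fact~\ref{fact:poly} gives
\begin{equation}\label{eq:upper}
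\rho_r(f,\eps)\le\binom{r+k}{k}\qquad\text{for }k=\deg_\eps(f;[-1,1]).
\end{equation}

\begin{question}
Is there a function for which some other approximation does much better than Eq.~\eqref{eq:upper}?
\end{question}

\subsubsection{Main Result}

There is not, up to an arbitrarily small fixed change in the error and in the interval.

\begin{theorem}[Main result, short form of Theorem~\ref{thm:rank}]\label{thm:rank-intro}
For each $\delta\in(0,\frac12]$ there is $c>0$ with the following property. Let $f:[-1,1]\to\R$ be continuous, $r\ge3$, $\eps>0$, and $k=\deg_{(1+\delta)\eps}(f;[-1+\delta,1-\delta])\ge1$. Then
\[
\rho_r(f,\eps)\ \ge\ \max\left\{\Big(\frac{cr}{k}\Big)^{k},\ \Big(\frac{ck}{r}\Big)^{r-2},\ \frac12\binom{r+k}{k}^{c}\right\}.
\]
\end{theorem}

The constant $c$ does not depend on $\eps$, on the size of $f$, or on its modulus of continuity. As $r\to\infty$, the bound is $\binom{r+k}{k}^{1-o(1)}$ if $k=o(r)$ or $k=\omega(r)$.

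This is precise enough to give leading constants. Bernstein showed that the best degree-$k$ approximation of $|t|$ on $[-1,1]$ has error $(\beta+o(1))/k$, and $\beta=0.2801\ldots$~\cite{vc85}. Since $\mathrm{ReLU}(t)=(t+|t|)/2$ is homogeneous, Theorem~\ref{thm:rank-intro} with arbitrarily small $\delta$ and Eq.~\eqref{eq:upper} give
\[
\ln\rho_r(\mathrm{ReLU},\eps)=\Big(\frac{\beta}{2}+o(1)\Big)\frac{\ln(\eps r)}{\eps}\qquad\text{as }\eps\to0\text{ and }\eps r\to\infty.
\]

For $k=r^{o(1)}$, Theorem~\ref{thm:rank} gives the exponent $1-o(1)$ without shrinking the interval. We do not know whether shrinking can be avoided for all $k$, nor the best exponent when $k=\Theta(r)$.

\section{Technique Overview}\label{sec:overview}

\subsection{Key Lemma}

It is convenient to allow infinite matrices. A \emph{kernel of rank at most $R$} on $X\times Y$ is a sum of at most $R$ products $a(x)b(y)$ of bounded real Borel functions.

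\begin{definition}[Gadget]\label{def:gadget}
Let $r,k$ be positive integers, $R\ge1$ and $\theta>0$. An \emph{$(r,R,k,\theta)$-gadget} on an interval $I\subseteq[-1,1]$ consists of compact metric spaces $X,Y$, a continuous kernel $G:X\times Y\to[-1,1]$ of rank at most $r$, and a Borel probability measure $\pi_t$ on $\{G=t\}$ for each $t\in I$, with the following property.

Let $g:[-1,1]\to\R$ be continuous, let $\eps\ge0$, and let $A$ be a kernel of rank at most $R$ with $|A-g\circ G|\le\eps$ everywhere. Then the \emph{profile} $t\mapsto\int A\d\pi_t$ is within $\theta\eps$, on $I$, of a polynomial of degree less than $k$.
\end{definition}

The profile is always within $\eps$ of $g$. A gadget therefore turns a low-rank approximation with error $\eps$ into a polynomial approximation with error $(1+\theta)\eps$. All our gadgets come from one inequality.

\begin{lemma}[Repeated diagonal values, informal version of Lemma~\ref{lem:key}]
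If each nonzero entry of a diagonal matrix $H$ occurs at least $N$ times, and $\rank(B)\le R<N$, then
\[
\sum_i|B_{i,i}|\le\sqrt{\frac{RN}{N-R}}\cdot\|B-H\|_F .
\]
\end{lemma}

\paragraph{Warm-up: a multiple of the identity.}
Let $H=aI_N$, and let $\tau$ be the trace of $B$. Since $\|B\|_F^2\ge\tau^2/R$,
\[
\|B-H\|_F^2\ \ge\ \tau^2/R-2a\tau+a^2N\ \ge\ \tau^2(1/R-1/N).
\]
The value $a$ has disappeared. This is why our bounds do not depend on the size of $f$.

\paragraph{Proof idea: symmetry gives repetition.}
Take $G(x,y)=\langle x,y\rangle$ on the unit sphere. In a basis of spherical harmonics, $g\circ G$ is diagonal, and its entries of high degree are repeated many times. The profile of $A$ is a series of Gegenbauer polynomials whose coefficients are the diagonal entries of $A$. The lemma bounds the tail of this series at every point.

\paragraph{Related Work.}
Averaging a matrix of small trace norm over level sets to obtain a polynomial is an idea of Razborov~\cite{raz03}, who applied it to intersection sizes of sets. Our second construction is Sherstov's pattern matrix, with his spectral decomposition~\cite{she11}. These works treat Boolean functions on discrete domains. Sampling a fixed continuous $f$ on a fine grid and following~\cite{she11} gives a bound of order $r^k$ as $r\to\infty$. Its constant depends on $f$ and $\eps$, and it gives nothing for $k>r$.

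Daniely~\cite{dan17} used multiplicities of spherical harmonics to prove lower bounds for inner product functions in terms of weighted $L^2$ approximation. The warm-up is a form of the standard trace bound for perturbed identity matrices~\cite{alon09}. We also use the maximal volume principle of Goreinov and Tyrtyshnikov~\cite{gt01}. Our grid lemma is an elementary relative of Rakhmanov's theorem~\cite{rak07}, proved with a weight in the manner of Lorentz's incomplete polynomials. The lower bounds of~\cite{acss20,as23} concern running time and are conditional, whereas ours concern rank and are unconditional.

\subsection{Nearly Singular Matrices}

The maximal volume principle turns a bound on $\sigma_{r,n}(f)$ into approximations of rank $n-1$ for matrices of every size. A packing argument then shows that $f$ is near a continuous function, and the sphere shows that it is near a polynomial $p$. Finally, we isolate the coefficients of $p$ using signed measures on a cube and on an $\ell_1$ ball. If too many coefficients were large, we would find a nonsingular $n\times n$ submatrix in a matrix of rank less than $n$.

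\subsection{Approximate Rank}

The sphere is enough when $k$ is much larger than $r$. For small $k$, it gives degree about $\log R$, while the goal is about $\log R/\log(r/k)$. Pattern matrices give the right degree, but they only see $f$ on a grid.

We therefore add a small multiple of the sphere kernel to a pattern matrix. The pattern coordinates make the profile nearly a low-degree polynomial on the grid. The sphere coordinates prevent it from leaving that polynomial between grid points. The sum is again a gadget, so the step can be repeated, and two rounds give the bound $(cr/k)^k$.

\begin{thebibliography}{ACMNSS20}

\bibitem[ACMNSS20]{source} J.~Alman, T.~Chu, G.~Miller, S.~Narayanan, M.~Sellke, and Z.~Song. Metric transforms and low rank matrices via representation theory of the real hyperrectangle. arXiv preprint, 2020.

\bibitem[ACSS20]{acss20} J.~Alman, T.~Chu, A.~Schild, and Z.~Song. Algorithms and hardness for linear algebra on geometric graphs. In \emph{FOCS}, 2020.

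\bibitem[ACW16]{acw16} J.~Alman, T.~M. Chan, and R.~Williams. Polynomial representations of threshold functions and algorithmic applications. In \emph{FOCS}, 2016.

\bibitem[AH12]{ah12} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[Alo09]{alon09} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.

\bibitem[AP03]{ap03} A.~Atzmon and A.~Pinkus. Rank restricting functions. \emph{Linear Algebra Appl.}, 372:305--323, 2003.

\bibitem[AS23]{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. In \emph{NeurIPS}, 2023.

\bibitem[BE95]{be95} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[CAMNSS24]{conf} T.~Chu, J.~Alman, G.~Miller, S.~Narayanan, M.~Sellke, and Z.~Song. Metric transforms and low rank representations of kernels for fast attention. In \emph{NeurIPS}, 2024.

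\bibitem[Dan17]{dan17} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem[GKR17]{gkr17} D.~Guillot, A.~Khare, and B.~Rajaratnam. Preserving positivity for rank-constrained matrices. \emph{Trans. Amer. Math. Soc.}, 369, 2017.

\bibitem[GT01]{gt01} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.

\bibitem[MP69]{mp69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[Rak07]{rak07} E.~A. Rakhmanov. Bounds for polynomials with a unit discrete norm. \emph{Ann. of Math.}, 165, 2007.

\bibitem[Raz03]{raz03} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67, 2003.

\bibitem[She11]{she11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem[VC85]{vc85} R.~S. Varga and A.~J. Carpenter. On the Bernstein conjecture in approximation theory. \emph{Constr. Approx.}, 1, 1985.

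\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects notation and classical facts. Section~\ref{sec:stable} proves Theorem~\ref{thm:stable-intro}, and Section~\ref{sec:rank} proves Theorem~\ref{thm:rank-intro}. Both rely on Section~\ref{sec:key}, which contains the key lemma and the two basic constructions, and which uses only Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Two functions or matrices are \emph{within $\eps$} if they differ by at most $\eps$ at every point or entry. We use $\|\cdot\|_\infty$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the supremum, operator, Frobenius and trace norms. We set
\[
I_\delta=[-1+\delta,1-\delta],\qquad \Gamma_m=\{-1+2i/m: i=0,\dots,m\}.
\]
If $f$ and $g$ are within $\eta$, then $\rho_r(g,\eps+\eta)\le\rho_r(f,\eps)$. The distance from a bounded function to a finite-dimensional space of polynomials is attained, so we may pass to limits in error bounds.

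\subsection{Polynomials}

\begin{fact}[Classical inequalities, see~\cite{be95}]\label{fact:ineq}
Let $q$ be a real polynomial of degree at most $K$ with $|q|\le1$ on $[-1,1]$. Then $|q'(t)|\le K/\sqrt{1-t^2}$ for $|t|<1$ (Bernstein), and $|q|\le4^K$ on $[-2,2]$ (Chebyshev). A trigonometric polynomial $T$ of degree at most $K$ with $|T|\le1$ on $\R$ satisfies $|T(\mathrm{i}y)|\le e^{K|y|}$ for real $y$.
\end{fact}

\begin{fact}[Symmetrization~\cite{mp69}]\label{fact:sym}
Let $q$ be a polynomial of degree less than $k$ on $\{\pm1\}^m$. Its average over $\{z:\frac1m\sum_iz_i=u\}$ is a polynomial of degree less than $k$ in $u\in\Gamma_m$.
\end{fact}

\subsection{Spherical Harmonics}

\begin{fact}[{\cite[Chapter 2]{ah12}}]\label{fact:sphere}
Let $r\ge3$, and give $S^{r-1}$ its uniform probability measure. Then $L^2(S^{r-1})$ is the orthogonal sum of the spaces $\mathcal H_j$ of spherical harmonics of degree $j$. Their dimensions are $N_{r,0}=1$ and
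\[
N_{r,j}=\binom{r+j-2}{j}+\binom{r+j-3}{j-1}\qquad(j\ge1),
\]
which increase with $j$. There are polynomials $P_j$ of degree $j$, depending on $r$, such that:
\begin{enumerate}
\item For $Y\in\mathcal H_j$ and $t\in[-1,1]$, the mean of $Y$ over $\{y:\langle x,y\rangle=t\}$ is $P_j(t)Y(x)$. In particular, for continuous $g$, the kernel $g(\langle x,y\rangle)$ acts on each $\mathcal H_j$ as a scalar.
\item $P_j(t)=\E\,(t+\mathrm{i}\sqrt{1-t^2}\,W)^j$, where $W$ has density proportional to $(1-w^2)^{(r-4)/2}$ on $(-1,1)$. In particular, $|P_j|\le1$ on $[-1,1]$.
\end{enumerate}
\end{fact}

\section{Near Preservers Are Close to Exact Preservers}\label{sec:stable}

The proof of Theorem~\ref{thm:stable} has four parts:
\begin{itemize}
\item Section~\ref{sec:maxvol} passes from singular values to approximate rank.
\item Section~\ref{sec:cont} replaces $f$ by a continuous function.
\item Section~\ref{sec:coef} treats polynomials.
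\item Section~\ref{sec:stable-main} combines these steps with the sphere gadget.
\end{itemize}

\subsection{From Singular Values to Approximate Rank}\label{sec:maxvol}

The next lemma is the argument of~\cite{gt01}, included for completeness.

\begin{lemma}\label{lem:maxvol}
For bounded $f$ and $n\ge2$, we have $\rho_r(f,n\sigma_{r,n}(f))\le n-1$.
\end{lemma}

\begin{proof}
Let $M\in\cM_r$ and $Z=M^f$. We may assume $\rank(Z)\ge n$. Choose an $(n-1)\times(n-1)$ submatrix $Z_{I,J}$ whose determinant has the largest absolute value. It is invertible. The matrix $A=Z_{*,J}Z_{I,J}^{-1}Z_{I,*}$ has rank $n-1$, and it agrees with $Z$ on the rows in $I$ and the columns in $J$.

Take $i\notin I$ and $j\notin J$ with $\gamma:=|Z_{i,j}-A_{i,j}|>0$, and put $Y=Z_{I\cup\{i\},J\cup\{j\}}$. The Schur complement formula gives $|\det Y|=\gamma|\det Z_{I,J}|$. By Cramer's rule and maximality, all entries of $Y^{-1}$ have absolute value at most $1/\gamma$. Hence $\|Y^{-1}\|\le n/\gamma$, and the least singular value of $Y$ is at least $\gamma/n$. Submatrices of $M$ lie in $\cM_r$, so $\gamma\le n\sigma_{r,n}(f)$.
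\end{proof}

\subsection{The Function Is Nearly Continuous}\label{sec:cont}

\begin{lemma}\label{lem:cont}
Let $r\ge3$, let $f$ be bounded, and suppose $R=\rho_r(f,\eps)$ is finite. For every $\eta>0$, some continuous function is within $\eps+\eta$ of $f$.
\end{lemma}

\begin{proof}
Let $C=\|f\|_\infty+\eps$, and fix an integer $m>(1+2C/\eta)^R$. By comparing volumes, among any $m$ points of norm at most $C$ in a normed space of dimension at most $R$, two are at distance at most $\eta$.

We claim that $|f(s)-f(t)|\le2\eps+\eta$ whenever $|s-t|\le m^{-2}$. Assume $|s|\ge|t|$. Define a matrix with rows indexed by $l\in[m]$ and columns indexed by pairs $i<j$ in $[m]$:
\[
M_{l,(i,j)}=s+(t-s)\frac{(l-i)^2}{(j-i)^2}.
\]
Each column is a quadratic in $l$, so $\rank(M)\le3$. The entries lie in $[s-1,s]$ if $s\ge0$, and in $[s,s+1]$ otherwise. Thus $M\in\cM_r$.

Let $A$ have rank at most $R$ and be within $\eps$ of $M^f$. Some two rows $i<j$ of $A$ are within $\eta$. In column $(i,j)$, these rows of $M^f$ contain $f(s)$ and $f(t)$. This proves the claim.

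Now divide $[-1,1]$ into closed cells of length at most $m^{-2}/2$. At each endpoint of a cell, let $g$ be the midpoint of the infimum and the supremum of $f$ on the union of the adjacent cells. Extend $g$ linearly on each cell. For $t$ in a cell, both endpoint values are within $\eps+\eta/2$ of $f(t)$, and so is $g(t)$.
\end{proof}

\subsection{Isolating the Coefficients}\label{sec:coef}

\begin{lemma}\label{lem:coef}
If $p(t)=\sum_{j=0}^dc_jt^j$ and $\rho_r(p,\eps)<n$, then $\dist(p,\cP_{r,n})\le(d+1)16^dn\eps$.
\end{lemma}

\begin{proof}
{\bf Measures on the cube.}
Put $\kappa=1+\sqrt2$. Let $q$ be a real polynomial of total degree at most $d$ with $|q|\le1$ on $[-1,1]^r$. For $a,b\in\R^r$ with $a+\mathrm{i}b$ in the closed unit polydisc, the trigonometric polynomial
\[
T(\phi)=q\big(2^{-1/2}a\cos\phi+b\sin\phi\big)
\]
is bounded by $1$ on $\R$. By Fact~\ref{fact:ineq}, $|q(a+\mathrm{i}b)|=|T(\mathrm{i}\ln\kappa)|\le\kappa^d$. By Cauchy's estimate, each coefficient of $q$ has absolute value at most $\kappa^d$.

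The dual unit ball of this finite-dimensional space of polynomials is the convex hull of the point evaluations and their negatives. So for each multi-index $\alpha$ with $|\alpha|\le d$, there is a finitely supported signed measure $\mu_\alpha$ on $[-1,1]^r$, of total variation at most $\kappa^d$, with
\[
\int x^\beta\d\mu_\alpha=\mathbf 1[\alpha=\beta]\qquad\text{for all }|\beta|\le d.
\]

{\bf Measures on the $\ell_1$ ball.}
For $1\le|\beta|=j\le d$, let $\nu_\beta$ be the image of $\mu_\beta$ under $x\mapsto(\beta_ix_i/j)_{i\in[r]}$. Let $\nu_0$ be the unit mass at the origin. These measures are supported in the $\ell_1$ unit ball. The multinomial theorem gives
\[
\iint p(\langle x,y\rangle)\d\mu_\alpha(x)\d\nu_\beta(y)=\mathbf 1[\alpha=\beta]\,c_{|\beta|}w_\beta,
\]
where $w_0=1$ and, with the convention $0^0=1$,
\[
w_\beta=\frac{j!}{j^j}\prod_i\frac{\beta_i^{\beta_i}}{\beta_i!}\ \ge\ e^{-d}.
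\]

{\bf Counting large coefficients.}
Let $M$ be the matrix of inner products $\langle x,y\rangle$, where $x$ ranges over the supports of the $\mu_\alpha$ and $y$ over those of the $\nu_\beta$. Then $M\in\cM_r$, so some $A$ of rank less than $n$ is within $\eps$ of $M^p$. The matrix $Z_{\alpha,\beta}=\iint A\d\mu_\alpha\d\nu_\beta$ has rank less than $n$. It is within $\kappa^{2d}\eps$ of the diagonal matrix with entries $c_{|\beta|}w_\beta$.

Let $S=\{j:|c_j|>16^dn\eps\}$. Since $e\kappa^2<16$, we have $|c_{|\beta|}w_\beta|>n\kappa^{2d}\eps$ whenever $|\beta|\in S$. Any $n$ such indices $\beta$ would give a strictly diagonally dominant, hence nonsingular, submatrix of $Z$. So there are fewer than $n$ of them, which says that $\sum_{j\in S}\binom{r+j-1}{j}<n$. Thus $\sum_{j\in S}c_jt^j\in\cP_{r,n}$, and the omitted terms contribute at most $(d+1)16^dn\eps$.
\end{proof}

\subsection{Main Result}\label{sec:stable-main}

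\begin{theorem}[Full form of Theorem~\ref{thm:stable-intro}]\label{thm:stable}
Let $n,r\ge3$, let $f:[-1,1]\to\R$ be bounded, and put $\sigma=\sigma_{r,n}(f)$.
\begin{enumerate}
\item Let $d$ be the largest integer with $N_{r,d}<n$. Then $f$ is within $3n^2\sigma$ of a polynomial of degree at most $d$. In particular, $\dist(f,\cP_{r-2,n})\le3n^2\sigma$.
\item If $r\ge\lceil\log_2n\rceil+1$, then $\dist(f,\cP_{r,n})\le5n^8\sigma$.
\item $\sigma\le n\cdot\dist(f,\cP_{r,n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Part 1.}
Let $\eps=n\sigma$ and $\eta>0$. By Lemmas~\ref{lem:maxvol} and~\ref{lem:cont}, there is a continuous $g$ within $\eps+\eta$ of $f$, and $\rho_r(g,2\eps+\eta)\le n-1$.

Use Lemma~\ref{lem:sphere} with $R=n-1$, $k=d+1$ and $N=N_{r,d+1}\ge n$. Since $|P_j|\le1$ and $RN/(N-R)\le n(n-1)$, it gives an $(r,n-1,d+1,n-\frac12)$-gadget on $[-1,1]$. By Lemma~\ref{lem:use}, $g$ is within $(n+\frac12)(2\eps+\eta)$ of a polynomial of degree at most $d$. Letting $\eta\to0$, we find such a polynomial $p$ with
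\[
\|f-p\|_\infty\le(2n+2)\eps\le3n^2\sigma.
\]
Finally, $\binom{r-2+d}{d}\le N_{r,d}<n$, so $p\in\cP_{r-2,n}$.

{\bf Part 2.}
Let $\ell=\lceil\log_2n\rceil$. Using $\binom{a+b}{a}\ge2^{\min\{a,b\}}$, we get
\[
N_{r,\ell}\ge\binom{2\ell-1}{\ell}+\binom{2\ell-2}{\ell-1}\ge2^\ell\ge n.
\]
Hence $d\le\ell-1$, and so $d+1\le2^d<n$. The polynomial $p$ from Part 1 satisfies $\rho_r(p,4n^2\sigma)\le\rho_r(f,n\sigma)<n$. Lemma~\ref{lem:coef} now gives
\[
\dist(f,\cP_{r,n})\le3n^2\sigma+n\cdot n^4\cdot n\cdot4n^2\sigma\le5n^8\sigma.
\]

{\bf Part 3.}
Let $p\in\cP_{r,n}$ and let $M\in\cM_r$ be $n\times n$. Then $M^p$ is singular by Fact~\ref{fact:poly}, and $\|M^f-M^p\|\le n\|f-p\|_\infty$.
\end{proof}

\section{Approximate Degree Controls Approximate Rank}\label{sec:rank}

We reach Theorem~\ref{thm:rank} in three steps:
\begin{itemize}
\item Section~\ref{sec:grid} bounds a polynomial between the points of a grid.
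\item Section~\ref{sec:reduce} lowers the degree of a gadget.
\item Section~\ref{sec:rank-main} chooses the parameters.
\end{itemize}

\subsection{A Useful Tool}\label{sec:grid}

\begin{lemma}\label{lem:grid}
Let $K\ge1$ be an integer, $D$ a real polynomial of degree at most $K$, and $0<\lambda\le1/(28K)$. Suppose every closed subinterval of $[-\frac12,\frac12]$ of length $\lambda$ contains a point where $|D|\le\gamma$. Then
\[
|D(s)|\le2|D(0)|+56K\lambda\gamma\qquad\text{for }|s|\le\lambda.
\]
\end{lemma}

\begin{proof}
Assume $D\ne0$. Set $q(t)=D(t/2)$ and $Q(t)=(1-t^2)^Kq(t)$. Let $Q^*=|Q(t^*)|$ be the maximum of $|Q|$ on $[-1,1]$.

On $[-\frac12,\frac12]$ we have $|q|\le(4/3)^KQ^*$. Chebyshev's inequality gives $|q|\le(16/3)^KQ^*$ on $[-1,1]$. Therefore $t^*$ lies in $J=\{t:1-t^2\ge3/16\}$. Since $\deg Q\le3K$, Bernstein's inequality gives $|Q'|\le4\sqrt3KQ^*\le7KQ^*$ on $J$.

Take a closed subinterval of $J$ of length $2\lambda$ containing $t^*$. It has a point where $|Q|\le\gamma$. Hence $Q^*\le\gamma+14K\lambda Q^*\le\gamma+Q^*/2$, so $Q^*\le2\gamma$.

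For $|t|\le2\lambda$, it follows that $|Q(t)|\le|D(0)|+28K\lambda\gamma$. Also $(1-t^2)^K\ge1-4K\lambda^2\ge\frac12$. Dividing gives the result.
\end{proof}

\subsection{Lowering the Degree of a Gadget}\label{sec:reduce}

\begin{lemma}[Degree reduction]\label{lem:reduce}
Suppose there is an $(r,R,K,\theta)$-gadget on $[-\frac12,\frac12]$ with $\theta\le1$. For an integer $1\le k\le K$, put
\[
L=\big\lceil(2R/\theta^2)^{1/k}\big\rceil,\qquad\lambda=\frac{\theta}{84K}.
\]
\begin{enumerate}
\item For $\delta\in(0,\frac12]$ and $m=\lceil4/(\delta\lambda)\rceil$, there is an $(r+mL,\,R,\,k,\,13\theta)$-gadget on $I_\delta$.
\item For $m=\lceil36/\lambda^3\rceil$, there is a $((1+r^2)mL+r^3,\,R,\,k,\,13\theta)$-gadget on $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf A combining map.}
In the two cases, respectively, define
\begin{align*}
I&=I_\delta, & b&=1-\delta/2, & \Phi(u,s)&=bu+\delta s/2;\\
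I&=[-1,1], & b&=1, & \Phi(u,s)&=(1-s^2)u+s^3.
\end{align*}
For $u,s\in[-1,1]$, the value $\Phi(u,s)$ is a convex combination of $u$ and $s$. Also $\Phi(u,0)=bu$. We claim that for each $t\in I$ there are $u_t\in\Gamma_m$ and $s_t\in[-\lambda,\lambda]$ such that:
\begin{itemize}
\item[(a)] $\Phi(u_t,s_t)=t$;
\item[(b)] every closed subinterval of $[-\frac12,\frac12]$ of length $\lambda$ contains an $s$ with $\Phi(u_t,s)\in b\Gamma_m$.
\end{itemize}

In case 1, the grid $b\Gamma_m$ has spacing at most $\delta\lambda/2$, which gives (a). For $|s|\le\frac12$ we have $|\Phi(u_t,s)|\le|t|+\frac\delta2|s-s_t|\le b$. So an interval as in (b) is mapped onto a subinterval of $[-b,b]$ of length $\delta\lambda/2$, which meets $b\Gamma_m$.

In case 2, the spacing is at most $\lambda^3/18$. For $t\ge0$, let $u_t$ be the least grid point with $u_t\ge t$. Then $\Phi(u_t,-\lambda)\le u_t-\lambda^3\le t\le\Phi(u_t,0)$, which gives (a). Negative $t$ are symmetric. The monic cubic $\Phi(u_t,\cdot)$ has third difference $2\lambda^3/9$ at step $\lambda/3$. A third difference is at most four times the oscillation. So an interval as in (b) is mapped onto a subinterval of $[-1,1]$ of length at least $\lambda^3/18$, which meets $\Gamma_m$.

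{\bf The new gadget.}
Let $G$ and $(\pi_s)$ be the given gadget. Let $U$ and $(\pi^U_u)$ be the pattern matrix and measures of Section~\ref{sec:pattern}, with parameters $m$ and $L$. On the product spaces, define
\[
G'\big((x_1,x_2),(y_1,y_2)\big)=\Phi\big(U(x_1,y_1),G(x_2,y_2)\big),\qquad \pi'_t=\pi^U_{u_t}\times\pi_{s_t}.
\]
By (a), $\pi'_t$ is supported on $\{G'=t\}$. Rank is subadditive under sums and submultiplicative under pointwise products, and $\rank(U)\le mL$. So $G'$ obeys the stated rank bound.

{\bf Averaging in each factor.}
Let $g$ be continuous, and let $A$ be a kernel of rank at most $R$ within $\eps$ of $g\circ G'$. For $u\in\Gamma_m$ and $|s|\le\frac12$, put $h(u,s)=\int A\d(\pi^U_u\times\pi_s)$. Then
\begin{equation}\label{eq:h1}
|h(u,s)-g(\Phi(u,s))|\le\eps.
\end{equation}

Fix $(x_2,y_2)$ with $G(x_2,y_2)=0$. Then $A$ restricts to a matrix of rank at most $R$ within $\eps$ of $g(bU)$, so Lemma~\ref{lem:pattern} applies. The functions on $\Gamma_m$ that are within $\theta\eps$ of a polynomial of degree less than $k$ form a closed convex set. We may therefore average over $\pi_0$. After rescaling the variable, we get one polynomial $p$ of degree less than $k$ with
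\begin{equation}\label{eq:h2}
|h(u,0)-p(bu)|\le\theta\eps\qquad\text{for all }u\in\Gamma_m.
\end{equation}

Next fix $(x_1,y_1)$ with $U(x_1,y_1)=u$. Then $A$ restricts to a kernel of rank at most $R$ within $\eps$ of $g(\Phi(u,G))$. Apply Definition~\ref{def:gadget} and average over the finitely many such pairs. We get a polynomial $q_u$ of degree less than $K$ with
\begin{equation}\label{eq:h3}
|h(u,s)-q_u(s)|\le\theta\eps\qquad\text{for all }|s|\le\tfrac12.
\end{equation}

{\bf Between grid points.}
Fix $t\in I$, write $u=u_t$, and let
\[
D(s)=q_u(s)-p(\Phi(u,s)).
\]
This polynomial has degree at most $3K$. By Eqs.~\eqref{eq:h2} and~\eqref{eq:h3}, $|D(0)|\le2\theta\eps$.

Suppose $|s|\le\frac12$ and $\Phi(u,s)=bu'$ with $u'\in\Gamma_m$. Comparing consecutive terms of
\[
q_u(s),\quad h(u,s),\quad g(bu'),\quad h(u',0),\quad p(bu')
\]
by Eqs.~\eqref{eq:h1}--\eqref{eq:h3} gives $|D(s)|\le(2+2\theta)\eps\le4\eps$. By (b), Lemma~\ref{lem:grid} applies with degree $3K$ and $\gamma=4\eps$. It yields
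\[
|D(s_t)|\le4\theta\eps+672K\lambda\eps=12\theta\eps.
\]
Together with (a) and Eq.~\eqref{eq:h3}, this shows that $\int A\d\pi'_t=h(u,s_t)$ is within $13\theta\eps$ of $p(t)$.
\end{proof}

\subsection{Main Result}\label{sec:rank-main}

\begin{theorem}[Full form of Theorem~\ref{thm:rank-intro}]\label{thm:rank}
For each $\delta\in(0,\frac12]$ there is $c>0$ such that the following hold for all continuous $f:[-1,1]\to\R$, all $\eps>0$, and all integers $r\ge3$ and $k\ge1$.
\begin{enumerate}
\item If $\deg_{(1+\delta)\eps}(f;I_\delta)\ge k$, then $\rho_r(f,\eps)\ge\max\{(cr/k)^k,(ck/r)^{r-2}\}$.
\item Under the same hypothesis, $\rho_r(f,\eps)\ge\frac12\binom{r+k}{k}^c$.
\item If $\deg_{(1+\delta)\eps}(f;[-1,1])\ge k$, then $\rho_r(f,\eps)\ge\big(cr/(k\ln r)^5\big)^k$.
\end{enumerate}
The same statements hold for every bounded $f$ if $(1+\delta)\eps$ is replaced by $3(1+\delta)\eps$.
\end{theorem}

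\begin{proof}
Write $\rho=\rho_r(f,\eps)$. Implicit constants depend only on $\delta$. Each hypothesis implies that $|f(t)|>\eps$ for some $t$, so $\rho\ge1$. We may therefore ignore bounds below $1$. By Lemma~\ref{lem:use}, an $(r',R,k,\theta)$-gadget on the relevant interval with $r'\le r$ and $\theta\le\delta$ proves that $\rho>R$.

{\bf Part 1, large degree.}
Let $R=(\delta^3k/(2r))^{r-2}$, and assume $R\ge1$. Then $N_{r,k}\ge\binom{r+k-2}{r-2}\ge(k/r)^{r-2}\ge2R$. On $I_\delta$ we have $1-t^2\ge\delta$. Lemmas~\ref{lem:sphere} and~\ref{lem:decay} give an $(r,R,k,\theta)$-gadget on $I_\delta$ with
\[
\theta\le\sqrt{2R}\,\Big(\frac{r}{\delta k}\Big)^{(r-2)/2}=\sqrt2\,\Big(\frac{\delta^2}{2}\Big)^{(r-2)/2}\le\delta.
\]

{\bf Part 1, small degree.}
Let $\Lambda\ge1$, and set
\[
R=\Lambda^k,\qquad\theta=\delta/169,\qquad K=2k+\lceil3\ln(8R/\theta^2)\rceil=O(k\ln(2\Lambda)).
\]
Lemma~\ref{lem:base} gives a $(K+2,R,K,\theta)$-gadget on $[-\frac12,\frac12]$.

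Apply Lemma~\ref{lem:reduce}(1) with target degree $2k$ and target interval $I_{1/2}=[-\frac12,\frac12]$. Here $m=O(K)$ and $L=O(\sqrt\Lambda)$. Since $\ln(2\Lambda)=O(\sqrt\Lambda)$, the result is an $(O(k\Lambda),R,2k,13\theta)$-gadget.

Apply Lemma~\ref{lem:reduce}(1) to this gadget, with target degree $k$ and target interval $I_\delta$. Now $m=O(k)$ and $L=O(\Lambda)$, and the result is an $(O(k\Lambda),R,k,\delta)$-gadget. For $\Lambda=cr/k$ with $c$ small enough, its rank is at most $r$.

{\bf Part 2.}
Let $a\le\frac16$ be a constant for which Part 1 holds.
\begin{itemize}
\item If $k\le a^2r$, then $\rho\ge(r/k)^{k/2}$, while $\binom{r+k}{k}\le(2er/k)^k\le(r/k)^{2k}$.
\item If $r\le a^2k$, then $\rho\ge(k/r)^{(r-2)/2}\ge(k/r)^{r/6}$, while $\binom{r+k}{k}\le(k/r)^{2r}$.
\item Otherwise $\binom{r+k}{k}\le2^{(1+a^{-2})r}$. Put $k'=\lfloor a^2r\rfloor\le k$. Part 1 for $k'$, or $\rho\ge1$ if $k'=0$, gives $\rho\ge2^{k'}\ge\frac12\cdot2^{a^2r}$.
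\end{itemize}
In each case, the claim holds for a small enough $c$.

{\bf Part 3.}
Start from the same $(K+2,R,K,\theta)$-gadget, and apply Lemma~\ref{lem:reduce}(2) with target degree $k$. Here $m=O(K^3)$ and $L=O(\Lambda)$. The resulting gadget on $[-1,1]$ has rank $O(K^5\Lambda)=O((k\ln(2\Lambda))^5\Lambda)$. This is at most $r$ for $\Lambda=cr/(k\ln r)^5$ with $c$ small enough.

{\bf Bounded functions.}
We may assume $\rho<\infty$. Lemma~\ref{lem:cont} gives a continuous $g$ within $\eps+\eta$ of $f$, and $\rho_r(g,2\eps+\eta)\le\rho$. For small $\eta$,
\[
(1+\delta)(2\eps+\eta)+\eps+\eta\le3(1+\delta)\eps.
\]
So $g$ satisfies the original hypothesis with $2\eps+\eta$ in place of $\eps$, and the continuous case applies.
\end{proof}

\section{Level Set Averaging}\label{sec:key}

It remains to prove the key lemma and to apply it to the sphere and to pattern matrices.

\subsection{Useful Tools}

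\begin{lemma}[Using a gadget]\label{lem:use}
Suppose there is an $(r,R,k,\theta)$-gadget on $I$. If $f$ is continuous and $\rho_r(f,\eps)\le R$, then $\deg_{(1+\theta)\eps}(f;I)<k$.
\end{lemma}

\begin{proof}
Let $\eta>0$. By uniform continuity, we can partition $X$ and $Y$ into finitely many Borel cells so that $f\circ G$ varies by at most $\eta$ on each product of cells. Choosing one point in each cell gives a matrix $M\in\cM_r$ of values of $G$.

Approximate $M^f$ within $\eps$ by a matrix of rank at most $R$, and extend it to be constant on products of cells. This is a kernel of rank at most $R$ within $\eps+\eta$ of $f\circ G$. On $I$, its profile is within $\eps+\eta$ of $f$, and within $\theta(\eps+\eta)$ of a polynomial of degree less than $k$. Now let $\eta\to0$.
\end{proof}

\begin{lemma}[Repeated diagonal values]\label{lem:key}
Let $B$ and $H$ be real square matrices on a finite or countable index set, with finite Frobenius norms. Suppose $H$ is diagonal, each of its nonzero entries occurs at least $N$ times, and $\rank(B)\le R<N$. Then
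\[
\sum_i|B_{i,i}|\le\sqrt{\frac{RN}{N-R}}\cdot\|B-H\|_F.
\]
\end{lemma}

\begin{proof}
The singular value decomposition and Cauchy--Schwarz give $\sum_i|B_{i,i}|\le\|B\|_*\le\sqrt R\,\|B\|_F$. The repetition gives $|H_{i,i}|\le\|H\|_F/\sqrt N$ for all $i$. Hence
\begin{align*}
\|B-H\|_F^2&=\|B\|_F^2-2\sum_iB_{i,i}H_{i,i}+\|H\|_F^2\\
&\ge\|B\|_F^2-2\sqrt{R/N}\,\|B\|_F\|H\|_F+\|H\|_F^2\\
&\ge(1-R/N)\|B\|_F^2,
\end{align*}
where the last step completes the square. Substitute this bound on $\|B\|_F$ into the first inequality.
\end{proof}

\subsection{The Sphere}

For $r\ge3$ and $k\ge1$, let $\omega_{r,k}(t)=\sup_{j\ge k}|P_j(t)|$, with $P_j$ as in Fact~\ref{fact:sphere}.

\begin{lemma}[Sphere gadget]\label{lem:sphere}
Let $1\le R<N=N_{r,k}$. On any interval $I\subseteq[-1,1]$, there is an $(r,R,k,\theta)$-gadget for every positive
\[
\theta\ge\sqrt{\frac{RN}{N-R}}\cdot\sup_{t\in I}\omega_{r,k}(t).
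\]
\end{lemma}

\begin{proof}
Let $X=Y=S^{r-1}$ and $G(x,y)=\langle x,y\rangle$. Let $\pi_t$ be the rotation invariant distribution on pairs with inner product $t$. Choose a real orthonormal basis $(Y_\alpha)$ of spherical harmonics, with $Y_\alpha$ of degree $j(\alpha)$. For a bounded Borel function $F$ on $X\times Y$, put
\[
\widehat F_{\alpha,\beta}=\E[F(x,y)Y_\alpha(x)Y_\beta(y)],
\]
where $x$ and $y$ are independent and uniform.

Let $g$, $\eps$ and $A$ be as in Definition~\ref{def:gadget}. Both marginals of $\pi_t$ are uniform, so $(a,b)\mapsto\int a(x)b(y)\d\pi_t$ is a bounded bilinear form on $L^2(S^{r-1})$. By Fact~\ref{fact:sphere}(1), it is diagonal in our basis, with entries $P_{j(\alpha)}(t)$. Since $A$ is a finite sum of products,
\begin{equation}\label{eq:profile}
\int A\d\pi_t=\sum_\alpha\widehat A_{\alpha,\alpha}P_{j(\alpha)}(t)\qquad\text{for every }t\in[-1,1].
\end{equation}

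Let $B$ and $H$ be the restrictions of $\widehat A$ and $\widehat{g\circ G}$ to the indices of degree at least $k$. Then $\rank(B)\le R$, and $\|B-H\|_F\le\eps$ by Bessel's inequality. By Fact~\ref{fact:sphere}, $H$ is diagonal and each diagonal value occurs at least $N$ times.

By Lemma~\ref{lem:key}, the terms of Eq.~\eqref{eq:profile} with $j(\alpha)\ge k$ contribute at most $\sqrt{RN/(N-R)}\,\omega_{r,k}(t)\,\eps$ in absolute value. The remaining terms form a polynomial of degree less than $k$.
\end{proof}

\begin{lemma}[Decay away from the endpoints]\label{lem:decay}
If $1-t^2\ge\delta>0$, then
\[
\omega_{r,k}(t)\le\min\left\{\Big(\frac{r}{\delta k}\Big)^{(r-2)/2},\ e^{-\delta k/4}+2^{-(r-2)/2}\right\}.
\]
\end{lemma}

\begin{proof}
Let $a=(r-2)/2$ and $V=1-W^2$, with $W$ as in Fact~\ref{fact:sphere}(2). The density of $V$ on $(0,1)$ is proportional to $v^{a-1}(1-v)^{-1/2}$. The second factor is increasing, so $\Pr[V\le v]\le v^a$ for all $v\ge0$.

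Put $\tau=\delta k/2$. For $j\ge k$,
\[
|P_j(t)|\le\E\big(1-(1-t^2)V\big)^{j/2}\le\E\,e^{-\tau V}.
\]
Splitting at $V=\frac12$ gives the second bound. For the first,
\[
\E\,e^{-\tau V}=\int_0^\infty\tau e^{-\tau v}\Pr[V\le v]\d v\le\frac{\Gamma(a+1)}{\tau^a}\le\Big(\frac{a+1}{\tau}\Big)^a=\Big(\frac{r}{\delta k}\Big)^a,
\]
using $\Gamma(x)\le x^{x-1}$ for $x\ge1$.
\end{proof}

\begin{lemma}[A gadget of logarithmic rank]\label{lem:base}
Let $R\ge1$ and $0<\theta\le1$. For every integer $K\ge3\ln(8R/\theta^2)$, there is a $(K+2,R,K,\theta)$-gadget on $[-\frac12,\frac12]$.
\end{lemma}

\begin{proof}
We have $N_{K+2,K}\ge\binom{2K}{K}\ge2^K\ge2R$. Lemma~\ref{lem:decay} with $\delta=\frac34$ gives $\omega_{K+2,K}\le e^{-3K/16}+2^{-K/2}\le2e^{-K/6}$ on $[-\frac12,\frac12]$. Since $\sqrt{2R}\cdot2e^{-K/6}\le\theta$, Lemma~\ref{lem:sphere} applies.
\end{proof}

\subsection{Pattern Matrices}\label{sec:pattern}

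Following~\cite{she11}, index the rows by $x\in\{\pm1\}^{m\times L}$ and the columns by $(l,w)\in[L]^m\times\{\pm1\}^m$. A row and a column determine $z\in\{\pm1\}^m$ by $z_i=x_{i,l_i}w_i$. The matrix $U=\frac1m\sum_iz_i$ has entries in $\Gamma_m$. Its columns are linear in $x$, so its rank is at most $mL$. Let $\pi^U_u$ be the uniform distribution on $\{U=u\}$.

\begin{lemma}[Averaging on a grid]\label{lem:pattern}
Let $R\ge1$, $0<\theta\le1$ and $L^k\ge2R/\theta^2$. Suppose $A$ has rank at most $R$ and is within $\eps$ of $U^g$ for some function $g$. Then $u\mapsto\int A\d\pi^U_u$ is within $\theta\eps$, on $\Gamma_m$, of a polynomial of degree less than $k$.
\end{lemma}

\begin{proof}
Expectations are over an independent uniform row and column, so $z$ is uniform. For $S\subseteq[m]$ and $j\in[L]^S$, define
\[
a_{S,j}(x)=\prod_{i\in S}x_{i,j_i},\qquad b_{S,j}(l,w)=L^{|S|/2}\prod_{i\in S}w_i\mathbf 1[l_i=j_i].
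\]
Each family is orthonormal, and
\begin{equation}\label{eq:char}
\prod_{i\in S}z_i=L^{-|S|/2}\sum_{j\in[L]^S}a_{S,j}(x)\,b_{S,j}(l,w).
\end{equation}

Let $\alpha$ and $\beta$ range over the pairs $(S,j)$ with $|S|\ge k$. Put $B_{\alpha,\beta}=\E[A\,a_\alpha b_\beta]$ and $H_{\alpha,\beta}=\E[g(U)\,a_\alpha b_\beta]$. Then $\rank(B)\le R$, and $\|B-H\|_F\le\eps$ by Bessel's inequality.

Expand $g(U)$ in the characters of $z$ and use Eq.~\eqref{eq:char}. This shows that $H$ is diagonal and that its entry at $(S,j)$ does not depend on $j$. Each diagonal value thus occurs at least $L^k$ times.

Let $\psi(z)=\E[A\mid z]$, with Fourier coefficients $\widehat\psi(S)=\E[A\prod_{i\in S}z_i]$. By Eq.~\eqref{eq:char} and Lemma~\ref{lem:key},
\[
\sum_{|S|\ge k}|\widehat\psi(S)|\le L^{-k/2}\sum_\alpha|B_{\alpha,\alpha}|\le\eps\sqrt{\frac{R}{L^k-R}}\le\theta\eps.
\]
So $\psi$ is within $\theta\eps$ of a polynomial of degree less than $k$ on $\{\pm1\}^m$. The integral $\int A\d\pi^U_u$ is the average of $\psi$ over $\{z:\frac1m\sum_iz_i=u\}$, and Fact~\ref{fact:sym} finishes the proof.
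\end{proof}

\end{document}
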